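# A Short Proof of Instability for Bootstrapped Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning agents often shape their state features by making auxiliary predictions with temporal difference (TD) learning. Le Lan et al. (2023) showed that, in a tabular model of this process, invariant subspaces of the transition matrix are critical points and every non top-$d$ choice of eigenvectors is unstable. Their proof differentiates the TD weights and constructs an eigenvector of the Jacobian. In this paper, we prove the theorem without either step. The component of the features along an omitted eigenvector obeys an exact equation, under which an explicit quadratic form grows exponentially. This gives instability of the nonlinear dynamics directly, and the positive Jacobian eigenvalue follows in a few more lines. We complement the proof with a three-state example showing that the theorem does not extend from eigenvector bases to arbitrary bases of the same subspace.

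## 1 Introduction

Auxiliary tasks are a common way to improve the representation of a reinforcement learning agent, and they are usually trained by bootstrapping (Sutton, 1988; Lyle et al., 2021). Le Lan et al. (2023) studied which features this produces. Their main result, Theorem 1 of that paper, concerns a real diagonalisable transition matrix. It says that $d$ of its eigenvectors always form an equilibrium of TD learning, and that this equilibrium is unstable unless they are the top $d$.

However, TD learning is in general not a gradient flow, so there is no objective whose curvature decides stability. The only earlier proof we know of therefore computes the Jacobian of the dynamics on $\mathbb{R}^{S\times d}$, which involves differentiating a matrix inverse. It then restricts the Jacobian to perturbations orthogonal to the features and builds a rank-one eigenvector. An auxiliary eigenvalue inequality determines the sign of the eigenvalue.

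This paper gives a shorter route (Section 3). Our key observation is that multiplying the dynamics by a *left* eigenvector replaces the transition matrix in front of the features by a scalar, with no approximation. Instability then follows from the positivity of a matrix of the form $QKQ$. The argument is self-contained and does not use the linearisation theorem.

Finally, we use the same equation to exhibit an open set of initial features from which TD learning converges to a non top-$d$ subspace (Section 4).

## 2 Background

We consider a Markov decision process with $S$ states, a fixed policy with transition matrix $P^\pi\in\mathbb{R}^{S\times S}$, and a discount factor $\gamma\in(0,1)$. We write $L=I-\gamma P^\pi$, which is invertible. A *representation* is a matrix $\Phi\in\mathbb{R}^{S\times d}$.

The condition $\gamma>0$ is implicit in the original theorem. For $\gamma=0$ the vector field below vanishes identically, and no point is unstable.

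### 2.1 Auxiliary Tasks

A cumulant matrix $G\in\mathbb{R}^{S\times T}$ defines $T$ value functions $L^{-1}G$, which the agent approximates by $\Phi W$. Let $\Xi$ be the diagonal matrix of a state distribution. For fixed features, the TD fixed point is
$$W_\Phi=(\Phi^\top\Xi L\Phi)^{-1}\Phi^\top\Xi G.$$

### 2.2 Temporal Difference Dynamics

With the weights held at this fixed point, the features follow the semi-gradient flow
$$\dot\Phi=-2\,\Xi\,(L\Phi W_\Phi-G)\,W_\Phi^\top.$$
As in the theorem of Le Lan et al. (2023), we take $G=I$ and $\Xi=I/S$. On the open set $\Omega$ where $\Phi^\top L\Phi$ is invertible, we then have
$$W_\Phi=(\Phi^\top L\Phi)^{-1}\Phi^\top,\qquad\text{and we put}\qquad J_\Phi=(\Phi^\top L\Phi)^{-\top},\quad K_\Phi=W_\Phi W_\Phi^\top.$$
Thus $W_\Phi^\top=\Phi J_\Phi$. The matrix $K_\Phi$ is symmetric positive definite, because $W_\Phi$ has rank $d$. After absorbing the constant $2/S$ into time, the flow reads
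$$\dot\Phi=f(\Phi):=\Phi J_\Phi-L\Phi K_\Phi.\tag{1}$$
Le Lan et al. assume that $\Omega$ contains every full rank matrix. We will not need this assumption.

A point $\Phi_*\in\Omega$ is *critical* if $f(\Phi_*)=0$. A critical point is *unstable* if there is a neighbourhood of it that solutions leave from initial points arbitrarily close to it. Otherwise it is *stable*.

## 3 Unstable Representations

We begin with the critical points.

**Definition 1 (Invariant subspace).** A full rank representation $\Phi$ spans an *invariant subspace* of $P^\pi$ if $\operatorname{span}(P^\pi\Phi)\subseteq\operatorname{span}(\Phi)$. Equivalently, $L\Phi=\Phi N$ for some $N\in\mathbb{R}^{d\times d}$.

**Lemma 1 (Critical representations).** *If $\Phi$ has rank $d$ and $L\Phi=\Phi N$, then $\Phi\in\Omega$, $J_\Phi=NK_\Phi$ and $f(\Phi)=0$.*

*Proof.* This is a direct substitution, carried out in Appendix A. ∎

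Now suppose that $P^\pi$ has a real eigenbasis $v_1,\dots,v_S$, with eigenvalues $\lambda_1\geq\dots\geq\lambda_S$.

**Definition 2 (Non top-$d$ representation).** A matrix $(v_{i_1},\dots,v_{i_d})$ with distinct indices is *non top-$d$* if $\lambda_j>\lambda_{i_k}$ for some $k$ and some $j\notin\{i_1,\dots,i_d\}$.

This covers every case of the original theorem. There, a gap $\lambda_d>\lambda_{d+1}$ is assumed, and non top-$d$ means that some $i_k$ exceeds $d$. Some $j\leq d$ must then be omitted, and $\lambda_j\geq\lambda_d>\lambda_{d+1}\geq\lambda_{i_k}$. Eigenvalues may be repeated, and the eigenvectors need not be orthogonal or normalised.

**Theorem 1 (TD representations; Le Lan et al., 2023).** *Let $P^\pi$ be real diagonalisable, and let $\Phi_*=(v_{i_1},\dots,v_{i_d})$ be non top-$d$. Under the dynamics (1):*

1. *every basis of every $d$-dimensional real invariant subspace of $P^\pi$ is a critical point;*
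2. *$\Phi_*$ is unstable;*
3. *the Jacobian $Df(\Phi_*)$ has a real eigenvalue $\rho>0$.*

The complete proof is in Appendix A. It rests on one identity. If $y^\top L=\mu y^\top$, then multiplying (1) by $y^\top$ shows that the row vector $z=y^\top\Phi$ satisfies
$$\dot z=y^\top f(\Phi)=zB_\Phi,\qquad B_\Phi:=J_\Phi-\mu K_\Phi,\tag{2}$$
everywhere on $\Omega$. We choose $y$ so that $z$ vanishes at $\Phi_*$. Only the value of $B_\Phi$ at $\Phi_*$ then matters, and Lemma 1 supplies it. This is why the TD weights never have to be differentiated.

Part 3 is the form in which Le Lan et al. establish instability, and we do not use it to prove part 2. It has two familiar consequences.

- For every step size $\alpha>0$, the update $\Phi\leftarrow\Phi+\alpha f(\Phi)$ has the Jacobian eigenvalue $1+\alpha\rho>1$ at $\Phi_*$.
- The instability moves the subspace as well as its basis. By the unstable manifold theorem (Kelley, 1967), if a smooth vector field has a Jacobian eigenvalue of positive real part at an equilibrium, then some nonconstant solution tends to that equilibrium as $t\to-\infty$. Such a solution contains no critical point, so by part 1 it never spans $\operatorname{span}(\Phi_*)$.

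## 4 Stability Depends on the Basis

Theorem 1 places eigenvectors in the columns of $\Phi_*$. It is natural to ask whether every other basis of the same subspace is also an unstable point. The answer is no. Consider $d=2$, $\gamma=1/2$ and
$$P^\pi=\begin{bmatrix}0&1&0\\0&7/8&1/8\\0&0&1\end{bmatrix},\qquad \Phi_\circ=\frac19\begin{bmatrix}14&-5\\-8&8\\0&0\end{bmatrix}.$$
The eigenvalues are $1$, $7/8$ and $0$, with eigenvectors $v_1=(1,1,1)^\top$, $v_2=(8,7,0)^\top$ and $v_3=(1,0,0)^\top$. Hence $\Phi_\circ$ spans the non top-$2$ subspace $\operatorname{span}(v_2,v_3)$. Since $\gamma\|P^\pi\|_F<1$, we have $x^\top Lx>0$ for all $x\neq0$, so the invertibility assumption of Le Lan et al. holds.

**Proposition 1 (A stable non top-$d$ basis).** *The point $\Phi_\circ$ is stable under (1). Every solution that starts sufficiently close to it converges to a basis of $\operatorname{span}(v_2,v_3)$.*

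*Proof.* See Appendix B, which applies (2) to the last row of $\Phi$. ∎

Le Lan et al. present their theorem as progress toward showing that, with probability one, TD learning either reaches a top-$d$ subspace or diverges. Proposition 1 is consistent with the theorem. It shows, however, that this further statement fails for (1) when the initial distribution has full support.

## 5 Related Work

**Representation dynamics.** Theorem 1 is due to Le Lan et al. (2023), whose proof is the closest to ours. The $d\times d$ matrix that we call $B_*$ also appears at the end of their Jacobian calculation, and our proof of part 3 symmetrises it with a square root, as they do. What we add is the exact identity (2), which yields this matrix without the calculation, and a quadratic form that proves instability without examining its spectrum. Lyle et al. (2021) analyse feature dynamics with fixed weights. Tang and Munos (2023) find a monotone trace objective for (1) when $P^\pi$ is symmetric. Voelcker et al. (2024) give an analogue of Theorem 1 for latent self-prediction.

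**Instability of equilibria.** Proving instability with a function that increases along solutions is the method of Lyapunov and Chetaev. Shifting by a small $s>0$ to avoid degenerate directions is borrowed from the classical proof of the linearisation theorem (Khalil, 2002, Chapter 4). There the quadratic form comes from solving a Lyapunov equation, whereas here it is explicit. Tsuzuki and Ohki (2024) use eigenbasis coordinates, of which our $z$ is one row, to linearise Oja's flow for non-symmetric matrices. That flow has no factor $K_\Phi$, and its linearised spectrum is given by differences of eigenvalues.

## 6 Conclusion

In this paper, we derived the instability of non top-$d$ eigenvector representations from an exact equation for one eigenbasis coordinate of the features. The same equation showed that another basis of the same subspace can be stable. A question for future work is which initialisation schemes guarantee convergence to the top-$d$ subspace when $P^\pi$ is not symmetric.

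## A Proofs for Section 3

**Lemma 1 (restated).** *If $\Phi$ has rank $d$ and $L\Phi=\Phi N$, then $\Phi\in\Omega$, $J_\Phi=NK_\Phi$ and $f(\Phi)=0$.*

*Proof.* The matrix $N$ is invertible because $L\Phi$ has rank $d$. Hence $\Phi^\top L\Phi=\Phi^\top\Phi N$ is invertible, and $W_\Phi\Phi=N^{-1}$. It follows that $K_\Phi=W_\Phi\Phi J_\Phi=N^{-1}J_\Phi$, and so $f(\Phi)=\Phi(J_\Phi-NK_\Phi)=0$. ∎

**Theorem 1 (restated).** *Let $P^\pi$ be real diagonalisable, and let $\Phi_*=(v_{i_1},\dots,v_{i_d})$ be non top-$d$. Then (part 1) every basis of a $d$-dimensional real invariant subspace is critical, (part 2) $\Phi_*$ is unstable, and (part 3) $Df(\Phi_*)$ has a positive real eigenvalue.*

*Proof.* Part 1 is Lemma 1.

Take $j$ and $k$ as in Definition 2. Let $y^\top$ be row $j$ of $(v_1,\dots,v_S)^{-1}$, and let $\mu=1-\gamma\lambda_j$. Then
$$y^\top L=\mu y^\top,\qquad y^\top\Phi_*=0,\qquad y^\top v_j=1.$$
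By (2), $z=y^\top\Phi$ satisfies $\dot z=zB_\Phi$. Write $B_*$ and $K_*$ for the values of $B_\Phi$ and $K_\Phi$ at $\Phi_*$. Lemma 1, with $N=I-\gamma\operatorname{diag}(\lambda_{i_1},\dots,\lambda_{i_d})$, gives
$$B_*=EK_*,\qquad E:=N-\mu I\ \text{ diagonal},\qquad E_{kk}=\gamma(\lambda_j-\lambda_{i_k})>0.$$

*Part 2.* Fix $s>0$ so small that the symmetric matrix
$$Q=E-sK_*^{-1}$$
is invertible and has $Q_{kk}>0$. This is possible because $\det Q$ is a nonzero polynomial in $s$. Then
$$(B_*-sI)\,Q=QK_*Q$$
is positive definite. By continuity, there is a closed ball $\mathcal{U}\subset\Omega$ centred at $\Phi_*$ on which $x(B_\Phi-sI)Qx^\top\geq0$ for all row vectors $x$. Inside $\mathcal U$, the function $C(\Phi)=zQz^\top$ therefore satisfies
$$\dot C=2\,zB_\Phi Qz^\top\geq2s\,C.$$
Start at $\Phi_*+\varepsilon v_je_k^\top$, where $e_k$ is the $k$-th standard basis vector of $\mathbb{R}^d$ and $\varepsilon>0$ is arbitrarily small. There $z=\varepsilon e_k^\top$, so $C\geq\varepsilon^2Q_{kk}\,e^{2st}$ for as long as the solution stays in $\mathcal{U}$. A solution that never left the compact set $\mathcal{U}$ would exist for all $t\geq 0$ with $C$ bounded. Hence the solution leaves $\mathcal{U}$, and $\Phi_*$ is unstable.

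*Part 3.* The matrix $B_*=EK_*$ is similar to the symmetric matrix $K_*^{1/2}EK_*^{1/2}$, whose quadratic form equals $E_{kk}>0$ at $K_*^{-1/2}e_k$. So $B_*u=\rho u$ for some $\rho>0$ and some real $u\neq0$. For any $\Delta\in\mathbb{R}^{S\times d}$, equation (2) and $y^\top\Phi_*=0$ give
$$y^\top f(\Phi_*+\varepsilon\Delta)\,u=\varepsilon\,y^\top\Delta\,B_{\Phi_*+\varepsilon\Delta}\,u=\varepsilon\rho\,y^\top\Delta u+o(\varepsilon).$$
Thus the nonzero linear functional $\Delta\mapsto y^\top\Delta u$ is a left eigenvector of $Df(\Phi_*)$, with eigenvalue $\rho$. ∎

## B Proofs for Section 4

Nothing in this appendix is needed for Theorem 1.

**Proposition 1 (restated).** *The point $\Phi_\circ$ is stable under (1). Every solution that starts sufficiently close to it converges to a basis of $\operatorname{span}(v_2,v_3)$.*

*Proof.* Apply (2) with $y=(0,0,1)^\top$ and $\mu=1/2$, so that $z=(z_1,z_2)$ is the last row of $\Phi$. Direct multiplication gives
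$$L\Phi_\circ=\begin{bmatrix}2&-1\\-1/2&1/2\\0&0\end{bmatrix}=\Phi_\circ N,\qquad N=\frac1{16}\begin{bmatrix}27&-11\\18&-2\end{bmatrix}.$$
The matrix $W_{\Phi_\circ}$ is a left inverse of $L\Phi_\circ$, and its last column is zero. Together with Lemma 1, this yields
$$W_{\Phi_\circ}=\begin{bmatrix}1&2&0\\1&4&0\end{bmatrix},\qquad K_{\Phi_\circ}=\begin{bmatrix}5&9\\9&17\end{bmatrix},\qquad B_{\Phi_\circ}=\big(N-\tfrac12I\big)K_{\Phi_\circ}=\begin{bmatrix}-1/4&-1\\0&-1/2\end{bmatrix}.$$

Let $h=4z_1^2+z_2^2$, so that $\dot h=2zB_\Phi\operatorname{diag}(4,1)z^\top$. The quadratic form
$$2xB_{\Phi_\circ}\operatorname{diag}(4,1)x^\top=-x_1^2-(x_1+x_2)^2$$
is negative definite. By continuity, there are $c>0$ and a closed Frobenius ball $\mathcal{U}\subset\Omega$, of radius $r$ about $\Phi_\circ$, on which $\dot h\leq-2ch$. While a solution stays in $\mathcal{U}$, it follows that
$$\|z(t)\|\leq2e^{-ct}\|z(0)\|\leq 2e^{-ct}\delta,\qquad \delta:=\|\Phi(0)-\Phi_\circ\|_F.$$

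Setting the last row of any $\Phi\in\mathcal{U}$ to zero gives another point of $\mathcal{U}$. That point has rank $2$, so it spans $\operatorname{span}(v_2,v_3)$ and is critical by Lemma 1. Hence $\|f(\Phi)\|_F\leq\kappa\|z\|$ on $\mathcal U$, where $\kappa$ is a Lipschitz constant of $f$ on $\mathcal{U}$.

Up to its first exit from $\mathcal{U}$, the solution therefore has length at most $2\kappa\delta/c$, and it remains within $(1+2\kappa/c)\delta$ of $\Phi_\circ$. If this bound is less than $r$, the solution never exits, which proves stability. Having finite length, the solution converges to a point of $\mathcal{U}$ with $z=0$, and such a point is a basis of $\operatorname{span}(v_2,v_3)$. ∎
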